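\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cX}{\mathcal X}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hD}{\widehat\Delta}

\begin{document}

\title[Nonnegative solutions of algebraic Riccati equations]
{On the number of nonnegative solutions of {\it M\/}-matrix algebraic Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We describe all nonnegative solutions of the $m\times n$ algebraic Riccati equation
associated with an $M$-matrix $K$, possibly reducible and singular, provided that at
least one exists. They are obtained from the minimal one by adding products of
nonnegative eigenvectors. When they are finite in number, they correspond to the
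induced matchings of a bipartite graph on these eigenvectors that use no edge between
two null vectors. We then find the exact maximum of this finite number for all $m$
and $n$. For $m=n$ it is $5^{n/2}$ if $n$ is even and $2\cdot 5^{(n-1)/2}$ if $n$ is
odd. The same bound holds for the number of connected components of the set of
nonnegative solutions, for every $M$-matrix $K$.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the set $\cX$ of all nonnegative $m\times n$ solutions of
the algebraic Riccati equation
\begin{equation}\label{NARE}
XCX-XD-AX+B=0.
\end{equation}
The coefficients are the blocks of an $M$-matrix $K$, with $A$ of order $m$ and $D$ of
order $n$, and we also use the related matrix $H$:
\[
K=\begin{bmatrix} D & -C\\ -B & A\end{bmatrix},\qquad
H=\begin{bmatrix} D & -C\\ B & -A\end{bmatrix}.
\]

Inequalities between matrices are meant entrywise. By a $Z$-matrix we mean a real
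square matrix with no positive entry off the diagonal, and by an $M$-matrix a
$Z$-matrix whose eigenvalues have nonnegative real parts. Following \cite{guo13}, we
call $K$ regular if $Kv\ge 0$ for some $v>0$. We write $e$ for the vector of ones and
$e_i$ for the coordinate vectors.

Most work on \eqref{NARE} concerns the minimal element $\Phi$ of $\cX$, which is the
solution needed for Markov chains \cite{roge94}. Guo proved that it exists when $K$ is
nonsingular or irreducible \cite{guo01}, and later whenever $K$ is regular
\cite{guo13}; see also \cite{lugu15}. The other elements of $\cX$ are the remaining
nonnegative equilibria of the Riccati differential equation studied in \cite{figu06}.
They are well understood when $K$ is irreducible. In that case all nonnegative
solutions are positive, there are at most two \cite[Theorem 2.13]{bim12}, and the
second one is a rank-one update of $\Phi$ \cite{figu06,guhi07}. For regular reducible
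$K$, Guo \cite[Proposition 14]{guo13} showed that there are still at most two
\emph{positive} solutions if $H$ has simple eigenvalues.

For reducible $K$, however, a nonnegative solution may have zero entries. Such
solutions can leave the nonnegative orthant when $K$ is perturbed to an irreducible
matrix, so the perturbation argument of \cite{guo13} does not count them. We therefore
ask: what are all the nonnegative solutions, and how many can there be? The general
theory parametrizes the solutions of \eqref{NARE} by invariant subspaces of $H$
\cite{bim12}, or by pairs of invariant subspaces of two feedback matrices
\cite{fpp01}. It gives the bound $\binom{m+n}{n}$ when $H$ has simple eigenvalues, but
it does not tell which solutions are nonnegative.

We answer both parts of the question. Theorem \ref{main} describes $\cX$ whenever it is
nonempty. Theorem \ref{struct} decides when $\cX$ is finite and relates it to induced
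matchings, and Theorem \ref{pos} determines the positive solutions with no assumption
on $H$. Theorem \ref{count} shows that $\cX$ has at most
\begin{equation}\label{defF}
F(m,n)=\max\Big\{\prod_k(1+a_kb_k):\ a_k,b_k\in\mathbb Z_{\ge0},\ \sum_k a_k=m,\ \sum_k b_k=n\Big\}
\end{equation}
connected components, and that it can consist of exactly $F(m,n)$ points. For this we
prove that $F(m,n)$ is the largest number of induced matchings in a bipartite graph
with sides of sizes $m$ and $n$. The closest graph-theoretic result we know is that of
Basavaraju, Heggernes, van 't Hof, Saei and Villanger \cite{bhhsv}, who bound the
number of \emph{maximal} induced matchings in a triangle-free graph of given order.

\section{Reduction to an equation with diagonal coefficients}

In Sections 2--4 we assume that $K$ is an $M$-matrix and that $\cX$ is nonempty. The
second assumption holds for all regular $K$ \cite[Theorem 2]{guo13}. For such $K$ the
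first lemma is contained in \cite{guo13}, and a limiting argument from that paper
covers the general case.

\begin{lem}\label{min}
The set $\cX$ has a least element $\Phi$, and
\[
R=D-C\Phi,\qquad S=A-\Phi C
\]
are $M$-matrices.
\end{lem}

\begin{proof}
For $\epsilon>0$ consider the equation belonging to the nonsingular $M$-matrix
$K+\epsilon I$. By \cite[Lemma 1, Theorem 6, Corollaries 3 and 7]{guo13}, it has a
nonnegative solution $\Phi_\epsilon$ such that $D+\epsilon I-C\Phi_\epsilon$ and
$A+\epsilon I-\Phi_\epsilon C$ are $M$-matrices, and $\Phi_\epsilon\le X$ for every
$X\ge0$ with nonpositive residual. Each $X\in\cX$ has residual $-2\epsilon X\le 0$.
Thus $\Phi_\epsilon$ is bounded, and any limit point as $\epsilon\to0^+$ has the stated
properties.
\end{proof}

Substituting $X=\Phi+Y$, we see that $X\in\cX$ if and only if $Y\ge0$ and
\begin{equation}\label{hom}
YCY=SY+YR.
\end{equation}

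We need the structure of the nonnegative eigenvectors of a $Z$-matrix $Z$. Its digraph
has an arc $a\to b$ when $a\ne b$ and $z_{ab}\ne0$. An index $a$ has access to $b$ if
$a=b$ or there is a path from $a$ to $b$. The strongly connected components are called
classes. For a class $\alpha$, let $\tau(\alpha)$ be the smallest real eigenvalue of
the submatrix $Z[\alpha,\alpha]$. The class is \emph{distinguished} if
$\tau(\alpha')>\tau(\alpha)$ for every other class $\alpha'$ with access to $\alpha$.
The following is the Frobenius--Victory theorem; see \cite[Section 3]{schn86}.

\begin{lem}\label{fv}
For each distinguished class $\alpha$, the matrix $Z$ has a nonnegative eigenvector for
the eigenvalue $\tau(\alpha)$ whose support is the set of indices with access to
$\alpha$. It is unique up to scaling. Every nonnegative eigenvector of $Z$ is a
nonnegative combination of those of these vectors that have the same eigenvalue.
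\end{lem}

We fix one such vector for each distinguished class and call these vectors the
\emph{distinguished eigenvectors} of $Z$. Since access is a partial order on the
classes, their supports show that they are linearly independent.

\begin{lem}\label{syl}
Let $Z_1$ and $Z_2$ be $Z$-matrices, and let $Y\ge0$ satisfy $Z_1Y+YZ_2=0$. Then $Y$ is
a nonnegative combination of matrices $uw^T$, where $u$ and $w$ are distinguished
eigenvectors of $Z_1$ and $Z_2^T$, respectively.
\end{lem}

\begin{proof}
The vector ${\rm vec}\,Y$ lies in the null space of the $Z$-matrix
$Z=I\otimes Z_1+Z_2^T\otimes I$. In the digraph of $Z$, the index $(a,b)$ has access to
$(a',b')$ exactly when $a$ has access to $a'$ for $Z_1$ and $b$ has access to $b'$ for
$Z_2^T$. So the classes of $Z$ are the products $\alpha\times\beta$ of classes, and
$\tau(\alpha\times\beta)=\tau(\alpha)+\tau(\beta)$. If $\alpha\times\beta$ is
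distinguished, comparison with the classes $\alpha'\times\beta$ and
$\alpha\times\beta'$ shows that $\alpha$ and $\beta$ are distinguished. Let $u$ and $w$
be their eigenvectors. Then ${\rm vec}(uw^T)$ has the eigenvalue and the support that
Lemma \ref{fv} prescribes for $\alpha\times\beta$. Now apply the last statement of that
lemma.
\end{proof}

Let $u_1,\ldots,u_p$ be the distinguished eigenvectors of $S$, with classes $\alpha_i$
and eigenvalues $s_i$. Let $v_1,\ldots,v_q$ be those of $R^T$, with classes $\beta_j$
and eigenvalues $r_j$. Then $p\le m$, $q\le n$, and $s_i,r_j\ge0$. Put
$U=[u_1\ \cdots\ u_p]$, $V=[v_1\ \cdots\ v_q]$, and
\[
\Sigma={\rm diag}(s_i),\qquad \Delta={\rm diag}(r_j),\qquad
\Gamma=(\gamma_{ji})=V^TCU\ge0 .
\]

\begin{prop}\label{red}
The map $G\mapsto\Phi+UGV^T$ is a bijection from the set of nonnegative $p\times q$
solutions of
\begin{equation}\label{diag}
G\Gamma G=\Sigma G+G\Delta
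\end{equation}
onto $\cX$.
\end{prop}

\begin{proof}
We have $SU=U\Sigma$ and $V^TR=\Delta V^T$, and $U,V$ have full column rank. Hence the
map is injective, and $Y=UGV^T$ satisfies \eqref{hom} if and only if $G$ satisfies
\eqref{diag}.

Now let $Y$ be any nonnegative solution of \eqref{hom}. We write that equation in two
ways:
\[
SY+Y(R-CY)=0,\qquad (S-YC)Y+YR=0.
\]
All four coefficients are $Z$-matrices. By Lemma \ref{syl}, $Y=UN_1=N_2V^T$ with
$N_1,N_2\ge0$. So $Y=UGV^T$ for a real matrix $G$ with $GV^T=N_1$ and $UG=N_2$. It
remains to show that $G\ge0$.

By \eqref{diag}, $(s_i+r_j)g_{ij}=(N_1CN_2)_{ij}\ge0$. Thus row $i$ of $G$ is
nonnegative if $s_i>0$. If $s_i=0$, then $\alpha_i$ has access to no other $\alpha_k$,
since that would give $s_k<0$. A row of $U$ with index in $\alpha_i$ is then a positive
multiple of $e_i^T$. Hence row $i$ of $G$ is a positive multiple of a row of $UG\ge0$.
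\end{proof}

\section{Description of all nonnegative solutions}

We can now write down every element of $\cX$.

\begin{thm}\label{main}
Let $K$ be an $M$-matrix for which $\cX$ is nonempty. Then $X\in\cX$ if and only if
\begin{equation}\label{form}
X=\Phi+\sum_{k,l=1}^h t_{kl}\,x_ky_l^T
\end{equation}
for some $h\ge0$, nonzero vectors $x_k,y_k\ge0$, and numbers
$\sigma_k,\rho_k,t_{kl}\ge0$ such that
\begin{enumerate}
\item[\rm (i)] $Sx_k=\sigma_kx_k$ and $y_k^TR=\rho_ky_k^T$;
\item[\rm (ii)] $y_k^TCx_k=\sigma_k+\rho_k$, and $y_k^TCx_l=0$ for $k\ne l$;
\item[\rm (iii)] $t_{kk}=1$, and for $k\ne l$ we have $t_{kl}=0$ unless
$\rho_k=\sigma_l=0$.
\end{enumerate}
In particular, if $R$ or $S$ is nonsingular, then \eqref{form} reads
$X=\Phi+\sum_kx_ky_k^T$.
\end{thm}

\begin{proof}
Write $T=(t_{kl})$, $\hS={\rm diag}(\sigma_k)$ and $\hD={\rm diag}(\rho_k)$. Condition
(iii) gives $T\hS=\hS$ and $\hD T=\hD$, and therefore
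\begin{equation}\label{Tid}
T(\hS+\hD)T=\hS T+T\hD .
\end{equation}
Multiplying \eqref{Tid} by $[x_1\ \cdots\ x_h]$ on the left and by
$[y_1\ \cdots\ y_h]^T$ on the right, and using (i) and (ii), we obtain \eqref{hom}. So
the conditions are sufficient.

For the converse, by Proposition \ref{red} it is enough to write a nonnegative solution
$G\ne0$ of \eqref{diag} as $\sum t_{kl}x_ky_l^T$, where (i)--(iii) hold with
$\Sigma,\Delta,\Gamma$ in place of $S,R,C$. We may assume that $G$ has no zero row or
column, since the corresponding indices can be deleted from all matrices in
\eqref{diag} and the vectors padded with zeros afterwards. In entries, \eqref{diag} is
\begin{equation}\label{ent}
(s_i+r_j)g_{ij}=\sum_{j',i'}g_{ij'}\gamma_{j'i'}g_{i'j}.
\end{equation}

Form a digraph on the disjoint union of the row indices and the column indices of $G$,
with arcs $i\to j$ when $g_{ij}>0$ and $j\to i$ when $\gamma_{ji}>0$. For a strongly
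connected component $a$, let $\cI_a$ and $\cJ_a$ be its sets of row and column indices.
Put
\[
G_{ab}=G[\cI_a,\cJ_b],\quad \Gamma_a=\Gamma[\cJ_a,\cI_a],\quad
E_a=G_{aa}\Gamma_a,\quad E'_a=\Gamma_aG_{aa}.
\]
Number the components with more than one vertex as $1,\ldots,h$.

\emph{Step 1: the diagonal blocks.} Let $a\in\{1,\ldots,h\}$. By \eqref{ent}, a path
$i\to j'\to i'\to j$ implies an arc $i\to j$. Hence $G_{aa}>0$. As $\Gamma_a$ has no
zero row or column, $E_a$ and $E_a'$ are positive too. A path between two vertices of
$a$ stays in $a$. So \eqref{ent} shows that column $j$ of $G_{aa}$ is a positive
eigenvector of the irreducible $Z$-matrix $\Sigma[\cI_a,\cI_a]-E_a$, with eigenvalue
$-r_j$. By the Perron--Frobenius theorem these columns are proportional, and $r_j$ has
a constant value $\rho_a$ on $\cJ_a$. In the same way $s_i$ has a constant value
$\sigma_a$ on $\cI_a$. Thus there are positive vectors $\xi_a,\eta_a$ with
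\[
G_{aa}=\xi_a\eta_a^T,\qquad \eta_a^T\Gamma_a\xi_a=\sigma_a+\rho_a>0 .
\]
The positive vectors $w_a=\Gamma_a^T\eta_a$ and $w_a'=\Gamma_a\xi_a$ satisfy
\begin{equation}\label{ww}
w_a^TE_a=(\sigma_a+\rho_a)w_a^T,\qquad E_a'w_a'=(\sigma_a+\rho_a)w_a'.
\end{equation}
If a component $a$ is a single row index $i$, we set $\sigma_a=s_i$, $\rho_a=-s_i$,
$E_a=0$, $w_a=1$. If it is a single column index $j$, we set $\rho_a=r_j$,
$\sigma_a=-r_j$, $E_a'=0$, $w_a'=1$. The relevant half of \eqref{ww} then holds for
these components as well.

\emph{Step 2: arcs between components.} Let $a\ne b$ be any components with $\cI_a$ and
$\cJ_b$ nonempty. By \eqref{ent},
\begin{equation}\label{blk}
(\sigma_a+\rho_b)G_{ab}=E_aG_{ab}+G_{ab}E_b'+W_{ab},
\end{equation}
where $W_{ab}\ge0$ collects the terms whose arc $j'\to i'$ lies neither inside $a$ nor
inside $b$. Using \eqref{ww} we get
\begin{equation}\label{key}
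(\rho_a+\sigma_b)\,w_a^TG_{ab}w_b'+w_a^TW_{ab}w_b'=0.
\end{equation}

We claim that every arc $j\to i$ from a column index to a row index lies inside a
component. Suppose that $j\to i$ does not. Among the components $a$ with
$g=G[\cI_a,j]\ne0$, choose one from which no other such component can be reached. Then
\eqref{ent} gives $(\sigma_a+r_j)g=E_ag$, and multiplication by $w_a^T$ gives
$\rho_a=r_j\ge0$. The same argument for the transposed equation yields a component $b$
with $G[i,\cJ_b]\ne0$ and $\sigma_b=s_i\ge0$. We have $a\ne b$, since otherwise $j$ and
$i$ would both belong to $a$. The arc $j\to i$ makes $W_{ab}\ne0$, which contradicts
\eqref{key}. This proves the claim, and \eqref{ent} becomes
\begin{equation}\label{ent2}
(s_i+r_j)g_{ij}=\sum_{k=1}^hG[i,\cJ_k]\,\Gamma_k\,G[\cI_k,j].
\end{equation}

\emph{Step 3: the off-diagonal blocks.} Let $a\ne b$ be in $\{1,\ldots,h\}$. By
\eqref{key}, $W_{ab}=0$, and $G_{ab}=0$ unless $\rho_a=\sigma_b=0$. In the latter case
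$\sigma_a,\rho_b>0$, and \eqref{blk} becomes
\[
(\sigma_aI-E_a)G_{ab}+G_{ab}(\rho_bI-E_b')=0.
\]
The matrices $E_a$ and $E_b'$ have rank one and traces $\sigma_a$ and $\rho_b$. So both
coefficients are diagonalizable, with a simple zero eigenvalue and all other
eigenvalues positive. The first has right null vector $\xi_a$ and the second has left
null vector $\eta_b^T$. Therefore in all cases
\[
G_{ab}=t_{ab}\,\xi_a\eta_b^T\qquad(1\le a,b\le h),
\]
where $T=(t_{ab})\ge0$ satisfies (iii), and hence \eqref{Tid}. Since
$\sigma_k+\rho_k>0$ for $1\le k\le h$,
\begin{equation}\label{offd}
t_{kl}\ne0,\ k\ne l\quad\Longrightarrow\quad \sigma_k>0=\sigma_l\ \text{ and }\
\rho_k=0<\rho_l .
\end{equation}
It follows that $(T-I)^2=0$, so $T$ is nonsingular.

\emph{Step 4: the remaining rows and columns.} Let $\cI$ and $\cJ$ be the unions of the
sets $\cI_k$ and $\cJ_k$ for $1\le k\le h$. Let $\Xi$ and $\Theta$ be the block
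diagonal matrices with $h$ columns whose blocks are the $\xi_k$ and the $\eta_k$. So far
we know that $\Gamma$ vanishes outside $\cJ\times\cI$, and that
\[
G[\cI,\cJ]=\Xi T\Theta^T,\qquad \Theta^T\Gamma[\cJ,\cI]\,\Xi=\hS+\hD .
\]
Take $i\notin\cI$ and $1\le b\le h$. By \eqref{ent2},
\[
(s_i+\rho_b)G[i,\cJ_b]=\sum_k\big(G[i,\cJ_k]w_k'\big)t_{kb}\,\eta_b^T .
\]
If $s_i+\rho_b>0$, then $G[i,\cJ_b]$ is a multiple of $\eta_b^T$. Otherwise the term
$k=b$ shows that it is zero. Hence $G[i,\cJ]=c_i^TT\Theta^T$ for a vector $c_i$ with
$c_i^TT\ge0$. Inserting this in \eqref{ent2} and using \eqref{Tid}, we find
\[
c_i^TT(s_iI+\hD)=c_i^T(\hS T+T\hD),\quad\text{that is,}\quad c_i^T\hS=s_ic_i^T.
\]
So $c_i$ is supported on $\{k:\sigma_k=s_i\}$. By \eqref{offd} the principal submatrix
of $T$ on this set is the identity, and thus $c_i\ge0$. By transposition, for
$j\notin\cJ$ we have $G[\cI,j]=\Xi Td_j$ with $d_j\ge0$ and $\hD d_j=r_jd_j$.

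For $i\notin\cI$ and $j\notin\cJ$, \eqref{ent2} and \eqref{Tid} now give
\[
(s_i+r_j)g_{ij}=c_i^TT(\hS+\hD)Td_j=(s_i+r_j)c_i^TTd_j .
\]
Hence $g_{ij}=c_i^TTd_j$ unless $s_i=r_j=0$. In that case $c_i^TTd_j=0$. Indeed, if
$(c_i)_k\ne0$, then $\sigma_k=0<\rho_k$, so row $k$ of $T$ is $e_k^T$ and $(d_j)_k=0$.

Extend $\Xi$ by the rows $c_i^T$ and $\Theta$ by the rows $d_j^T$, and let $x_k$ and
$y_k$ be the columns of the extended matrices. They satisfy (i) and (ii). The matrix
$G-\sum t_{kl}x_ky_l^T$ is the sum of the terms $g_{ij}e_ie_j^T$ with $i\notin\cI$,
$j\notin\cJ$ and $s_i=r_j=0$. For each nonzero term of this kind we append the pair
$x=g_{ij}e_i$, $y=e_j$, with $\sigma=\rho=0$, and extend $T$ by an identity block.
Conditions (i)--(iii) still hold because $\Gamma e_i=0$ and $e_j^T\Gamma=0$.
\end{proof}

For $B=0$, $C=I$ and $A=D=\frac12I$, the equation is $X^2=X$. In this special case
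Theorem \ref{main} is the known description of nonnegative idempotent matrices
\cite{flor69}.

\section{Properties of the set of nonnegative solutions}

Condition (ii) of Theorem \ref{main} has a combinatorial meaning. An \emph{induced
matching} in a graph is a set of edges, possibly empty, no two of which share a vertex
or are joined by an edge.

\begin{defn}
The graph $\cG(K)$ has the vertices $u_1,\ldots,u_p$ on one side and $v_1,\ldots,v_q$
on the other, and has the edge $(i,j)$ between $u_i$ and $v_j$ when $v_j^TCu_i>0$. An
induced matching $M$ of $\cG(K)$ is proper if $s_i+r_j>0$ for all $(i,j)\in M$.
\end{defn}

If $R$ or $S$ is nonsingular, every induced matching is proper. For a proper induced
matching $M$ we put
\begin{equation}\label{XM}
X_M=\Phi+\sum_{(i,j)\in M}\frac{s_i+r_j}{v_j^TCu_i}\,u_iv_j^T .
\end{equation}
Each summand has the form of the rank-one update known from the irreducible case
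\cite{figu06,guhi07}.

\begin{prop}\label{order}
For proper induced matchings $M$ and $M'$ the following hold.
\begin{enumerate}
\item[\rm (i)] $X_M\in\cX$ and ${\rm rank}(X_M-\Phi)=|M|$.
\item[\rm (ii)] The eigenvalues of $D-CX_M$ are those of $R$, with $r_j$ replaced by
$-s_i$ for each $(i,j)\in M$.
\item[\rm (iii)] $X_M\le X_{M'}$ if and only if $M\subseteq M'$.
\end{enumerate}
\end{prop}

\begin{proof}
Part (i) follows from Theorem \ref{main} and the linear independence of the $u_i$ and
of the $v_j$. For $(i,j)\in M$ we have
\begin{equation}\label{act}
v_j^TC(X_M-\Phi)=(s_i+r_j)v_j^T,\qquad (X_M-\Phi)Cu_i=(s_i+r_j)u_i.
\end{equation}
So $v_j^T(D-CX_M)=-s_iv_j^T$. The common null space of these rows $v_j^T$ is invariant
under $R$, and $D-CX_M$ agrees with $R$ on it. This proves (ii).

For the nontrivial half of (iii), let $X_M\le X_{M'}$ and $(i,j)\in M$. Comparing the
entries at a position in $\alpha_i\times\beta_j$, we find $(k,l)\in M'$ such that
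$\alpha_i$ has access to $\alpha_k$ and $\beta_j$ has access to $\beta_l$. Then
$s_k+r_l<s_i+r_j$ unless $(k,l)=(i,j)$. The support of $u_k$ contains that of $u_i$, so
$\gamma=v_j^TCu_k>0$. Multiply $X_M-\Phi\le X_{M'}-\Phi$ by $v_j^TC$ on the left and by
$Cu_k$ on the right. By \eqref{act} we get $(s_i+r_j)\gamma\le(s_k+r_l)\gamma$. Hence
$(i,j)=(k,l)\in M'$.
\end{proof}

\begin{thm}\label{struct}
Let $K$ be an $M$-matrix for which $\cX$ is nonempty. Every $X\in\cX$ can be joined to
some $X_M$ by a path in $\cX$. The set $\cX$ is finite if and only if both of the
following hold:
\begin{enumerate}
\item[\rm (a)] for every edge $(i,j)$ with $s_i+r_j>0$, the number $s_i$ occurs only
once among $s_1,\ldots,s_p$, and $r_j$ occurs only once among $r_1,\ldots,r_q$;
\item[\rm (b)] every pair $(i,j)$ with $s_i=r_j=0$ is an edge.
\end{enumerate}
In that case $M\mapsto X_M$ is an order isomorphism from the proper induced matchings
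of $\cG(K)$ onto $\cX$. Conditions {\rm (a)} and {\rm (b)} hold whenever all real
eigenvalues of $H$ have geometric multiplicity one.
\end{thm}

\begin{proof}
Write $X$ as in \eqref{form}. We deform the data while keeping conditions (i)--(iii) of
Theorem \ref{main}. First shrink the numbers $t_{kl}$ with $k\ne l$ to zero. Then shrink
to zero, and discard, the terms with $\sigma_k=\rho_k=0$. For each remaining $k$, expand
$x_k$ and $y_k$ by Lemma \ref{fv}. Since $y_k^TCx_k>0$, there is an edge $(i_k,j_k)$
such that $u_{i_k}$ and $v_{j_k}$ occur with positive coefficients. Shrink all other
coefficients to zero, rescaling $x_k$ so that $y_k^TCx_k$ stays constant. The relations
$y_k^TCx_l=0$ persist by nonnegativity. They show that the edges $(i_k,j_k)$ form a
proper induced matching $M$, and the path ends at $X_M$.

Assume (a) and (b). If $\rho_k=\sigma_l=0$ in \eqref{form}, then $y_k^TCx_l>0$ by (b).
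This contradicts Theorem \ref{main}(ii), whether or not $k=l$. So $T=I$ and all
$\sigma_k+\rho_k$ are positive. By (a), $x_k$ and $y_k$ are multiples of $u_{i_k}$ and
$v_{j_k}$. Thus $X=X_M$, and Proposition \ref{order} gives the order isomorphism.

If (b) fails for $(i,j)$, then $\Phi+tu_iv_j^T\in\cX$ for all $t\ge0$. If (a) fails,
say because $s_{i'}=s_i$ with $i'\ne i$, then the vectors $x=u_i+tu_{i'}$ with $t\ge0$
give distinct solutions $\Phi+(s_i+r_j)xv_j^T/(v_j^TCx)$. A repeated $r_j$ is treated
in the same way.

For the last statement we use the standard similarity
\[
\begin{bmatrix} I&0\\-\Phi&I\end{bmatrix}H\begin{bmatrix} I&0\\ \Phi&I\end{bmatrix}
=\begin{bmatrix} R&-C\\0&-S\end{bmatrix}.
\]
Right eigenvectors of $R$ and left eigenvectors of $S$, padded with zeros, are
eigenvectors of this matrix. So the real eigenvalues of $R$ and $S$ have geometric
multiplicity one, which gives (a). Suppose that $s_i=r_j=0$ and $v_j^TCu_i=0$. Since
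$v_j$ spans the null space of $R^T$, we have $Cu_i=Rz$ for some $z$. Then
$[z^T\ u_i^T]^T$ is a null vector of the block matrix, independent of the one coming
from $R$. This contradiction proves (b).
\end{proof}

We next determine the positive solutions. The result contains
\cite[Proposition 14]{guo13} and shows what can happen when the eigenvalues of $H$ are
not simple. Let $s_*$ and $r_*$ be the smallest real eigenvalues of $S$ and $R$.

\begin{thm}\label{pos}
Let $K$ be an $M$-matrix for which $\cX$ is nonempty.
\begin{enumerate}
\item[\rm (i)] If $s_*+r_*>0$, the positive solutions other than $\Phi$ are exactly the
matrices $\Phi+xy^T$ with $x,y>0$, $Sx=s_*x$, $y^TR=r_*y^T$ and $y^TCx=s_*+r_*$.
\item[\rm (ii)] If $s_*=r_*=0$ and $X$ is a positive solution, then so is
$\Phi+t(X-\Phi)$ for every $t>0$.
\end{enumerate}
Hence \eqref{NARE} has either at most two positive solutions or a continuum of them.
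\end{thm}

\begin{proof}
Let $X>0$ be given by \eqref{form}, with $h\ge1$. Suppose that $\sigma_k>0$ for some
$k$. Then $t_{lk}=0$ for $l\ne k$, and
\[
XCx_k=\Phi Cx_k+(\sigma_k+\rho_k)x_k=(A+\rho_kI)x_k .
\]
The left side is positive since $Cx_k\ne0$. As $A$ is a $Z$-matrix, this forces
$x_k>0$. A positive eigenvector of a $Z$-matrix belongs to its smallest real
eigenvalue, so $s_*=\sigma_k>0$ and therefore $T=I$. Now
$y_k^TCX=y_k^T(D+\sigma_kI)$ gives $y_k>0$ and $\rho_k=r_*$. An index $l\ne k$ would
satisfy $y_l^TCx_k=0$, hence $y_l^TC=0$ and $\sigma_l+\rho_l=0$, contrary to $s_*>0$. So
$h=1$ and $X$ is as in (i). The case where some $\rho_k>0$ is symmetric.

If all $\sigma_k$ and $\rho_k$ vanish, then $s_*=r_*=0$, and $Y=X-\Phi$ satisfies
$SY=YR=YCY=0$. So every multiple of $Y$ solves \eqref{hom}. This proves (i) and (ii).
Finally, if two pairs $(x,y)$ and $(x',y')$ give different solutions in (i), then their
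convex combinations, suitably rescaled, give a continuum.
\end{proof}

\section{The largest number of nonnegative solutions}

Let $\iota(\cG)$ be the number of induced matchings of a graph $\cG$. It is
multiplicative over disjoint unions, and it equals $1+ab$ for a complete bipartite
graph with sides of sizes $a$ and $b$. So the number $F(m,n)$ in \eqref{defF} is the
largest value of $\iota$ on disjoint unions of complete bipartite graphs with sides of
total sizes $m$ and $n$. We will show that no other bipartite graph does better.

Clearly $F$ is symmetric and nondecreasing in each variable, and
\begin{equation}\label{super}
F(a,b)\,F(m-a,n-b)\le F(m,n).
\end{equation}
We need some finer estimates.

\begin{lem}\label{F}
Let $m\ge n\ge1$.
\begin{enumerate}
\item[\rm (i)] $F(m,n-1)\le\frac7{10}F(m,n)$.
\item[\rm (ii)] If $2m\ge3n+2$, then $F(m,n-1)\le\frac47F(m,n)$.
\item[\rm (iii)] If $2m\le3n+1$, then $F(m-1,n)\le\frac57F(m,n)$.
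\item[\rm (iv)] If $m\le2n$, then $F(m-1,n)\le\frac79F(m,n)$.
\item[\rm (v)] $F(m,n)\le5^{(m+n)/4}$. Moreover, $F(n,n)=5^{n/2}$ for even $n$ and
$F(n,n)=2\cdot5^{(n-1)/2}$ for odd $n$.
\end{enumerate}
\end{lem}

\begin{proof}
Call a list of pairs $(a_k,b_k)\ne(0,0)$ optimal if it attains the maximum in
\eqref{defF} and is as long as possible among such lists. The product does not decrease
if we split $(a,0)$ into copies of $(1,0)$, or $(a,b)$ with $a,b\ge3$ into $(1,1)$ and
$(a-1,b-1)$, or $(a,2)$ with $a\ge4$ into $(2,1)$ and $(a-2,1)$. So an optimal list
contains only the pairs
\begin{equation}\label{pairs}
(1,0),\quad (a,1)\ \ (a\ge1),\quad (2,2),\quad (3,2)
\end{equation}
and their reversals.

An optimal list for $(m,n-1)$ has a pair with $a>b$. This is $(1,0)$, or $(a,1)$ with
$a\ge2$, or $(3,2)$. Raising $b$ by one multiplies the product by $2$,
$(1+2a)/(1+a)$ or $10/7$, respectively, which proves (i). In case (ii) the list has
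$\sum(2a_k-3b_k)\ge5$. If it contains $(1,0)$, or $(a,1)$ with $a\ge3$, the factor
gained is at least $7/4$. Otherwise it contains at least five copies of $(2,1)$. This
is impossible, since three of them could be replaced by $(3,2)$ and $(3,1)$, and
$28>27$.

In case (iii), an optimal list for $(m-1,n)$ has a pair with $2a<3b$. This is $(0,1)$,
or $(1,b)$ with $b\ge1$, or $(2,2)$, or $(2,3)$. Raising $a$ by one gains a factor of at
least $7/5$. In case (iv) there is a pair with $a<2b$. The only new possibility is
$(3,2)$, where the factor is $9/7$.

For (v), put $\kappa(a,b)=(1+ab)5^{-(a+b)/4}$. Then $\kappa(2,2)=1$ and
$\kappa(1,1)=2/\sqrt5$, while $\kappa\le7\cdot5^{-5/4}<1$ for all other pairs in
\eqref{pairs}. This gives the inequality. If $m=n$ is odd, an optimal list contains
$(1,1)$ or at least two pairs with $a\ne b$. Since $49\cdot5^{-5/2}<2/\sqrt5$, we get
$F(n,n)\le2\cdot5^{(n-1)/2}$. Copies of $(2,2)$ and at most one pair $(1,1)$ attain the
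stated values.
\end{proof}

The next proof follows the general plan of \cite{bhhsv}, which merges classes of twins
and then excludes configurations of low degree. The estimates differ because we count
all induced matchings and keep track of the two sides separately.

\begin{thm}\label{graph}
Every bipartite graph $\cG$ with sides of sizes $m$ and $n$ has $\iota(\cG)\le F(m,n)$.
\end{thm}

\begin{proof}
We use induction on $m+n$ and may assume $m\ge n\ge1$. Call the side of size $m$ left
and the other side right. Let $N(z)$ be the set of neighbours of a vertex $z$, and
$d(z)$ its degree. Vertices on the same side are twins if they have the same
neighbours. Among the graphs that maximize $\iota$, choose $\cG$ with the fewest classes
of twins, and suppose that $\iota(\cG)>F(m,n)$. Then $\cG$ is not complete bipartite. By
induction and \eqref{super} it is connected.

For a set $W$ of vertices put $f(W)=\iota(\cG-W)/F(m,n)$, so that $f(\emptyset)>1$. If
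$W\ne\emptyset$ has at least $a$ vertices on one side and at least $b$ on the other,
induction and \eqref{super} give
\begin{equation}\label{del}
f(W)\le\frac1{F(a,b)}\le\frac1{1+ab}.
\end{equation}
Sorting the matchings by the edge, if any, that covers a vertex $z\notin W$, we get
\begin{equation}\label{rec}
f(W)=f(W\cup\{z\})+\sum_{w\in N(z)\setminus W}f\big(W\cup N(z)\cup N(w)\big).
\end{equation}

\emph{Step 1: no vertices $z,z'$ on the same side have $N(z)\subsetneq N(z')$.}
Otherwise let $L$ and $L'$ be their twin classes. An induced matching covers at most one
vertex of $L\cup L'$. Hence $\iota(\cG)=\mu_0+|L|\mu+|L'|\mu'$, where $\mu_0,\mu,\mu'$
depend only on $\cG-(L\cup L')$, $N(z)$ and $N(z')$. Give all vertices of $L\cup L'$ the
neighbourhood $N(z)$ if $\mu\ge\mu'$, and $N(z')$ otherwise. This does not decrease
$\iota$, separates no twins, and merges two classes, contrary to the choice of $\cG$.

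It follows that all degrees are at least $2$. Indeed, if $N(z)=\{w\}$, then all
neighbours of $w$ are twins of $z$, and $\cG$ is a star.

\emph{Step 2: $\cG$ is not a cycle.} Let $\pi_k$ and $c_k$ be the values of $\iota$ for
the path and the cycle on $k$ vertices. As in \eqref{rec}, $\pi_k=\pi_{k-1}+\pi_{k-3}$
for $k\ge3$ and $c_k=\pi_{k-1}+2\pi_{k-4}$ for $k\ge4$. So $c_k=c_{k-1}+c_{k-3}$ for
$k\ge7$, and
\[
(c_6,\ldots,c_{12})=(10,15,21,31,46,67,98).
\]
Thus $c_{k+4}\le5c_k$ for $k=6,7,8$, and hence for all $k\ge6$. Since $c_6\le F(3,3)$
and $c_8\le F(4,4)$, we get $c_{2n}\le F(n,n)$ for $n\ge3$. The $4$-cycle is complete
bipartite.

\emph{Step 3: no two vertices of degree $2$ are adjacent.} Otherwise, by Step 2, there
is a path $z_0z_1z_2z_3$ with $d(z_0)\ge3$ and $d(z_1)=d(z_2)=2$. Write
$W_k=\{z_1,\ldots,z_k\}$. An induced matching contains at most one of the edges
$z_1z_2$, $z_0z_1$, $z_2z_3$. Applying \eqref{del} to each possibility gives
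\[
f(\emptyset)\le f(W_2)+\frac15+\frac17+\frac1{1+2d(z_3)}.
\]
As $f(W_2)\le1/2$, this is at most $69/70$ if $d(z_3)\ge3$. So $d(z_3)=2$, and
$f(W_2)>16/35$.

Let $z_4$ be the other neighbour of $z_3$. We have $z_4\ne z_0$, for otherwise
$N(z_2)\subsetneq N(z_0)$. So $z_1\notin N(z_4)$, and \eqref{rec} with $z=z_3$ gives
\[
f(W_2)=f(W_3)+f\big(\{z_2,z_4\}\cup\{z_1\}\cup N(z_4)\big)
\le f(W_3)+\frac1{3+2d(z_4)}.
\]
If $d(z_4)\ge3$, this is at most $1/3+1/9<16/35$. So $d(z_4)=2$. The other neighbour
$z_5$ of $z_4$ differs from $z_1$ and $z_3$, and hence $z_2\notin N(z_5)$. Then
\[
f(W_3)=f(W_4)+f\big(\{z_1,z_3,z_5\}\cup\{z_2\}\cup N(z_5)\big)\le\frac15+\frac1{10}.
\]
This gives $f(W_2)\le3/10+1/7<16/35$, a contradiction.

\emph{Step 4: the remaining graphs.} By \eqref{del} and \eqref{rec}, every vertex $z$
satisfies
\begin{equation}\label{omega}
1<f(\{z\})+\omega(z),\qquad \omega(z)=\sum_{w\in N(z)}\frac1{F(d(z),d(w))}.
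\end{equation}
By induction, $f(\{z\})$ is at most $F(m-1,n)/F(m,n)$ for a left vertex and at most
$F(m,n-1)/F(m,n)$ for a right vertex. By Step 3, $\omega(z)\le2/7$ whenever $d(z)=2$.

Lemma \ref{F}(i) shows that every right vertex has $\omega>3/10$, and hence degree
$d\ge3$. If all left degrees were also at least $3$, such a vertex would have
\[
\omega\le\frac d{F(d,3)}\le\frac d{F(1,1)F(d-1,2)}\le\frac d{4d-2}\le\frac3{10}.
\]
So some left vertex $z_*$ has degree $2$. Then $f(\{z_*\})>5/7$, and Lemma \ref{F}(iii)
forces $2m\ge3n+2$.

By Lemma \ref{F}(ii), the degree $d$ of a right vertex now satisfies
$3/7<\omega\le d/F(d,2)$. This fails for $d=3$. It also fails for $d\ge5$, because
$F(d,2)\ge F(2,1)F(d-2,1)\ge3d-3$. Hence all right degrees equal $4$. Counting edges
gives $2m\le4n$. By Lemma \ref{F}(iv),
\[
f(\{z_*\})+\omega(z_*)\le\frac79+\frac29=1,
\]
which contradicts \eqref{omega}.
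\end{proof}

We now return to the Riccati equation.

\begin{thm}\label{count}
Let $m,n\ge1$. For every $M$-matrix $K$, the set $\cX$ has at most $F(m,n)$ connected
components. In particular, if $\cX$ is finite, then
\[
|\cX|\le F(m,n)\le5^{(m+n)/4}.
\]
Equality $|\cX|=F(m,n)$ holds for some nonsingular $M$-matrix $K$, and for some regular
singular one, in both cases with all eigenvalues of $H$ simple.
\end{thm}

\begin{proof}
We may assume that $\cX$ is nonempty. By Theorem \ref{struct} each component contains
some $X_M$. By Theorem \ref{graph} the number of these matrices is at most
$F(p,q)\le F(m,n)$.

For the equality, take a bipartite graph $\cG$ with sides of sizes $m$ and $n$ and with
$\iota(\cG)=F(m,n)$. Let $C$ be the $n\times m$ matrix of zeros and ones that records its
edges. Put $B=0$ and $D={\rm diag}(m+1,\ldots,m+n)$, and let $A$ be
${\rm diag}(1,\ldots,m)$ or ${\rm diag}(0,\ldots,m-1)$. Then $K$ is a triangular
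$M$-matrix with $Ke\ge0$, nonsingular in the first case and singular in the second. The
eigenvalues of $H$ are simple. Moreover $\Phi=0$, $\cG(K)=\cG$, and $R=D$ is
nonsingular. Theorem \ref{struct} gives $|\cX|=\iota(\cG)$.
\end{proof}

When $H$ has simple eigenvalues, $R$ and $S$ are not both singular. The maximal elements
of $\cX$ then correspond to the maximal induced matchings of $\cG(K)$. By
\cite[Theorem 1]{bhhsv}, a triangle-free graph on $k$ vertices has at most $3^{k/3}$ of
these. So in this case \eqref{NARE} has at most $3^{(m+n)/3}$ maximal nonnegative
solutions.

\section{Some examples}

Our first example shows that the value $F(2,2)=5$ is attained when $-K$ is the
generator of a Markov chain. Let
\[
K=\begin{bmatrix}4&0&-4&0\\-1&1&0&0\\-3&0&4&-1\\0&0&0&0\end{bmatrix},\qquad m=n=2.
\]
Here $Ke=0$, and $H$ has the eigenvalues $2,1,0,-2$. One finds
\[
\Phi=\begin{bmatrix}1/2&0\\0&0\end{bmatrix},\qquad
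S=\begin{bmatrix}2&-1\\0&0\end{bmatrix},\qquad
R=\begin{bmatrix}2&0\\-1&1\end{bmatrix}.
\]
Thus $u_1=v_1=e_1$, $u_2=[1\ 2]^T$ and $v_2=[1\ 1]^T$, with $(s_1,s_2)=(2,0)$ and
$(r_1,r_2)=(2,1)$. All four numbers $v_j^TCu_i$ equal $4$, so $\cG(K)$ is a $4$-cycle.
By \eqref{XM}, the nonnegative solutions other than $\Phi$ are
\[
\begin{bmatrix}3/2&0\\0&0\end{bmatrix},\quad
\begin{bmatrix}5/4&3/4\\0&0\end{bmatrix},\quad
\begin{bmatrix}1&0\\1&0\end{bmatrix},\quad
\begin{bmatrix}3/4&1/4\\1/2&1/2\end{bmatrix}.
\]
They are pairwise incomparable, as Proposition \ref{order} requires. Two of them are
stochastic, and only the last is positive.

The second example shows that the off-diagonal numbers $t_{kl}$ in Theorem \ref{main}
are needed, even when $Ke=0$. Let $A=B={\rm diag}(2,1)$ and $C=D={\rm diag}(1,2)$. Then
$\Phi={\rm diag}(1,1/2)$, $S={\rm diag}(1,0)$ and $R={\rm diag}(0,1)$. The set $\cX$
consists of two points and two rays:
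\[
\begin{bmatrix}2&0\\0&1/2\end{bmatrix},\quad
\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad
\begin{bmatrix}1&0\\t&1/2\end{bmatrix},\quad
\begin{bmatrix}2&t\\0&1\end{bmatrix}\qquad(t\ge0).
\]
The first ray comes from a term with $\sigma_k=\rho_k=0$, and the second from an
off-diagonal entry of $T$.

Finally, let $m=2$, $n=1$, $A=I$, $B=0$, $C=[1\ 1]$ and $D=1$. Then $\cX$ consists of
$0$ and the segment of all $X\ge0$ with $e^TX=2$. So the continuum of positive
solutions allowed by Theorem \ref{pos} occurs even for a nonsingular $M$-matrix $K$.

\section{Conclusions}

Whenever an $M$-matrix algebraic Riccati equation has a nonnegative solution, all of
them can be written down from $\Phi$ and the nonnegative eigenvectors of $A-\Phi C$ and
$(D-C\Phi)^T$. The bound of two solutions from the irreducible case remains valid for
positive solutions as long as these are finite in number. For nonnegative solutions it
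must be replaced by $F(m,n)$, which is sharp for all $m$ and $n$. We have not studied
the role of these equilibria in the Riccati differential equation. It would be
interesting to know whether the induced matchings of $\cG(K)$ also describe the boundary
of the domain of attraction of $\Phi$.

\end{document}
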